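# WHEN IS IT NEVER WORTH TURNING BACK? MINIMUM DELAY ROUTING BEYOND NODAL DELAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study routing with least expected delay when each node's link delays are positive integers driven by an independent stationary Markov chain. The traveler sees only the current node and may wait there. Orda, Rom and Sidi showed that, when the random part of the delay is common to all links of a node, an optimal traveler never returns to a node. We ask which nodes have this property.

The answer is a local inequality. If every node satisfies it, a Dijkstra-type algorithm finds an optimal policy in polynomial time, and this policy has no memory and no loops. If a node with an irreducible chain violates it, then returning is necessary in some network whose other nodes satisfy it. A delay table satisfies it under every chain exactly when it obeys a triangle inequality. We also give an exact test for chains that keep their state or redraw it.

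Outside this class, a single violating node, suitably rescaled, makes it PSPACE-hard to compute the optimal delay to inverse-polynomial accuracy. Also, the problem is polynomial for all delays in $[D,2D]$ and NP-hard for delays in $\{D,2D+1\}$.

## I. INTRODUCTION

A message that meets a congested link can cross it, wait for it to clear, or try another route. The last option is what makes adaptive routing difficult. The other route may lead back to nodes already seen, so the best decision can depend on all that the message has observed.

Orda, Rom and Sidi [1] modeled this situation with one Markov chain per node. They proved that its finite-horizon version is NP-hard. They also found a tractable case, that of *nodal delays*, where link $k$ has delay $d(j)+c_k$ in state $j$. There the traveler never turns back, whatever the chains and the topology.

The other exact polynomial solutions known to us restrict either the topology or the dynamics. Acyclic networks were treated by Psaraftis and Tsitsiklis [2] and by Ogier and Rutenburg [3], and networks of disjoint paths by Bnaya, Felner and Shimony [4]. Delays that are drawn afresh at each slot or visit were treated in [3] and by Provan [5]. Random delays that never change lead to hard problems [6,7]. The best known is the Canadian traveler problem, shown PSPACE-complete by Fried, Shimony, Benbassat and Wenner [8]. Das and Martel [9] showed, in a related dynamic model, that revisits can help and that optimal routing without them is NP-hard.

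These results leave open where the tractable region ends. We ask: *which nodes can be wired together, in any topology, without ever making it worthwhile to turn back?*

We call a node *forward* if the traveler would never profit from the following offer: leave by the currently fastest link, and be put back at the node at a later time of your choice, paying only for that link. Our results are as follows.

1. Networks of forward nodes are solved exactly in polynomial time. The class contains nodal delays and independently redrawn delays, and allows them to be mixed.
2. For irreducible chains, forwardness is also necessary. Any other node, placed among nodes with independently redrawn delays, can make revisits strictly profitable.
3. A node is forward under every chain if and only if $d_k(j)\le d_l(j)+d_k(j')$ for all links $k,l$ and states $j,j'$. For chains that keep or redraw their state, we give an exact criterion that involves their speed.
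4. One violating node among forward nodes gives PSPACE-hardness, provided it may be rescaled so that its violation grows.

Several ideas are borrowed. Label-setting conditions for fully observed stochastic shortest paths are studied by Gaspard and Vladimirsky [10] and in the work they survey. Here we must also exclude gains from remembered observations. We do so by a charging argument in the spirit of the analysis of Pandora's box by Kleinberg, Waggoner and Weyl [11]. Our reduction stores a truth assignment in what the traveler has observed, as in [6,8]. Its new feature is that the part encoding the formula consists only of forward nodes, and any sufficiently large violation activates it.

Section II gives the model. Section III characterizes forward nodes and presents the algorithm. Section IV derives the explicit criteria, and Section V states the hardness results. The two reductions are in the Appendix.

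## II. THE MODEL

We use the model of [1], with strictly positive delays. The network is a directed graph $G(V,B)$ with a source $v_s$ and a destination $v_d$ that is reachable from every node. Time is slotted.

Node $i$ carries a Markov chain with at most $m$ states, transition matrix $P^i$, and a given stationary distribution $\pi^i$ with positive entries. The chains are independent and start from these distributions. All probabilities are rational. In state $j$, link $(i,k)$ has delay $d_{ik}(j)\in\{1,2,\dots\}$. These numbers form the node's *table*. We drop the index $i$ when discussing one node, and write
$$\delta(j)=\min_k d_k(j).$$
A node is *frozen* if $P=I$, and *i.i.d.* if every row of $P$ equals $\pi$.

The traveler observes the state of the current node. It then takes a link or *parks* for one slot. A *revisit* is an arrival at a node that it earlier left by a link. A policy $\sigma$ may use the whole history and may randomize. Its expected delay is $D(\sigma)$, and $D^*=\inf_\sigma D(\sigma)$. Finding an optimal policy is Problem DM of [1].

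The probability of a history factors over the nodes. Hence, given the history, the next observed state has law $\pi$ if the node is new. It has law $P^r(j,\cdot)$ if the node was last seen $r$ slots earlier in state $j$.

Suppose that leaving a node by link $k$ ends the journey at an additional *price* $y_k$. Put
$$g_y(j)=\min_k\,[d_k(j)+y_k].$$
Let $U_y(j)$ be the least expected cost, from state $j$, of parking for some time and then leaving. This is a standard optimal stopping problem [1,2]. Its value is the unique solution of
$$U_y=\min\{g_y,\;1+PU_y\},\tag{1}$$
and is the largest function $f$ with $f\le g_y$ and $f\le 1+Pf$. It is optimal to leave when $U_y=g_y$. The Departure Algorithm of [1] computes $U_y$ in $O(m^4)$ operations.

The value $U_y$ is continuous in $y$, and adding a constant to all prices adds it to $U_y$. Iterating (1) gives
$$U_y\le r+P^rU_y\qquad(r=1,2,\dots).\tag{2}$$
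We allow some, but not all, prices to be infinite. This has the same effect as making them large.

## III. FORWARD NODES AND OPTIMAL ROUTING

By convention, $P^\infty f$ denotes the constant $\pi f=\sum_j\pi(j)f(j)$.

**Definition:** A node is *forward* if, for all prices $y$, states $j$ and $r\in\{1,2,\dots,\infty\}$,
$$U_y(j)\le\delta(j)+(P^rU_y)(j).\tag{3}$$
A triple $(y,j,r)$ for which (3) fails is a *violation*. Its *size* is the left side minus the right side.

The right side of (3) is the cost of the offer described in the Introduction. The case $r=\infty$ puts the traveler at a fresh copy of the node. Every i.i.d. node is forward, since for such a node $U_y\le1+\pi U_y$ and $P^rU_y=\pi U_y$.

The following algorithm settles nodes one at a time, starting at the destination.

**Forward Algorithm:**

1. $S\leftarrow\{v_d\}$, $w_{v_d}\leftarrow0$, and $w_i\leftarrow\infty$ for $i\ne v_d$.
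2. For each $i\notin S$ with a link into $S$, price link $(i,k)$ at $w_k$ if $k\in S$ and at $\infty$ otherwise. For these prices $y$, set $U_i\leftarrow U_y$ and $w_i\leftarrow\pi^iU_i$.
3. Add to $S$ a node $i\notin S$ of least $w_i$. Its prices, $U_i$ and $w_i$ are now final.
4. If $S\ne V$, go to step 2.

The *Forward Policy* parks at node $i$ while $U_i<g_y$, and then takes a link attaining $g_y$. Here $y$ is the final price vector of $i$.

**Lemma 1:** If all nodes are forward, the final values satisfy
$$U_i(j)\le d_{ik}(j)+w_k\tag{4}$$
for every link $(i,k)$ with $i\ne v_d$ and every state $j$.

**Proof:** We first show that nodes enter $S$ in nondecreasing order of $w$. Suppose that $k$ enters while $i$ stays outside. Let $U,w$ be the values of $i$ before the next update, and $U',w'$ those after it. We know that $w\ge w_k$, and we claim that $w'\ge w_k$.

This is clear if $(i,k)\notin B$ or $w=\infty$. Otherwise put $f=U-(w-w_k)$. Then $f\le1+Pf$, and $f$ is at most the old exit cost $g_y$. By (3) with $r=\infty$,
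$$f(j)\le\delta(j)+w_k\le d_{ik}(j)+w_k .$$
So $f$ is also at most the new exit cost. Hence $f\le U'$, and $w'\ge\pi f=w_k$.

If $k$ entered before $i$, then (4) follows from (1). If it entered later, then $U_i(j)\le\delta_i(j)+w_i\le d_{ik}(j)+w_k$. □

To bound an arbitrary policy from below, we follow its last exit from each node. These exits trace a path along which (4) telescopes. Every other move pays, by (1) or (3), for the advantage that it may bring.

**Theorem 1:** If all nodes are forward, the Forward Policy is optimal among all policies, and $D^*=w_{v_s}$. It depends only on the current node and state, and makes no revisits. It is computed in $O(|V|^2+|B|m^4)$ arithmetic operations, on numbers of polynomial length.

**Proof:** The Forward Policy always moves to a node that entered $S$ earlier. It therefore makes no revisits, and finds each new node in its stationary distribution. By induction on the order of entry, its expected delay from node $i$ is $w_i$.

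Now take any policy with finite expected delay. Number its moves, parking included, as $n=1,\dots,K$. Move $n$ starts at node $i_n$, in state $j_n$, and lasts $c_n$ slots. Put $u_n=U_{i_n}(j_n)$. Let $\mu_n$ be the conditional expectation of $u_n$ just before $j_n$ is observed. At the first observation of a node $i$ we have $\mu_n=w_i$.

Suppose that $i=i_n$ is observed again, the next time being at move $n'$, after $r$ slots. Then $\mu_{n'}=(P^rU_i)(j_n)$, and
$$c_n\ge u_n-\mu_{n'}.\tag{5}$$
For parking this is (1). For a link it is (3), because $c_n\ge\delta_i(j_n)$.

Suppose instead that move $n$ is the last one from $i$, and that it leads to $k$. Then (3) with $r=\infty$, and (4), give respectively
$$c_n\ge u_n-w_i,\tag{6}$$
$$c_n\ge u_n-w_i+(w_i-w_k).\tag{7}$$

Start at $v_s$, and repeatedly follow the link used in the last exit from the current node. The times of these exits increase, so we obtain a simple path to $v_d$. Apply (7) to the last exits on this path, (6) to the other last exits, and (5) to all remaining moves.

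The differences $w_i-w_k$ add up to $w_{v_s}$. Each visited node also contributes one term $-w_i$, which is the term $-\mu_n$ of its first observation. Therefore
$$\sum_{n=1}^Kc_n\;\ge\;w_{v_s}+\sum_{n=1}^K(u_n-\mu_n).$$
The terms $u_n-\mu_n$ are bounded martingale differences. The event $\{K\ge n\}$ is determined before observation $n$, and $EK\le E\sum c_n<\infty$. So the last sum has mean zero, and the expected delay is at least $w_{v_s}$.

Step 2 needs a new stopping problem only when a neighbor of $i$ enters $S$, which happens once per link. Each new value is an affine function of earlier final values, with coefficients from a linear system in the data of one node. Lengths therefore grow by a polynomial amount per node. □

The next theorem shows that (3) cannot be weakened. To prove it we need a place where waiting is essentially free.

For rational $Y>1$, a *gate of height $Y$* is an i.i.d. node with a link to $v_d$ of the following kind. With probability $1/Y$ the link is *open* and has delay $1$. Otherwise its delay is $\lceil Y\rceil+1$. Any other links of the gate have constant delays.

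If those other links are not used, it is best to wait for an opening, and the expected delay is $Y$. The index $G$ of the first open observation is geometric, so
$$E\min(G,h)=Y(1-q),\qquad\text{where } q=\Pr\{G>h\}=(1-1/Y)^h.\tag{8}$$

**Theorem 2:** Let $v$ be a node with an irreducible chain that is not forward. There is a network, whose other nodes are all i.i.d., in which the best policy without revisits has expected delay strictly above $D^*$.

**Proof:** Take a violation $(y,j,r)$ and write $U=U_y$. By continuity we may take $y$ rational. We may take $r$ finite, because the Cesàro averages of $P^rU$ converge to $\pi U$. By (2), $h=r-\delta(j)\ge1$. Let $k$ be a fastest link in state $j$.

Make $v$ the source. For a large integer $C$, let each link $l$ lead to its own gate of height $C+y_l$. Give the gate of link $k$ a link of delay $1$ back to $v$. Without revisits, the best expected delay from initial state $j'$ is $C+U(j')$.

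Change this policy only when the initial state is $j$. Take link $k$ and observe its gate up to $h$ times, leaving for $v_d$ if it opens. After $h$ failures return to $v$, arriving at time $r$, and continue optimally without further returns. By (8), the expected delay is
$$\delta(j)+(1-q)(C+y_k)+q\,\bigl(C+(P^rU)(j)\bigr).$$
As $C\to\infty$ we have $q\to1$. This expression minus $C$ then tends to $\delta(j)+(P^rU)(j)$, which is less than $U(j)$. □

## IV. EXPLICIT CRITERIA

Condition (3) quantifies over all prices. To remove them, define
$$\Gamma(j,j')=\max_k\,[d_k(j)-d_k(j')],$$
the largest improvement of any link between states $j$ and $j'$. For every $y$,
$$g_y(j)-g_y(j')\le\Gamma(j,j').\tag{9}$$
The prices $y_k=-d_k(j)$ give equality for all $j'$ simultaneously. Let $H(j,j')\in[0,\infty]$ be the expected time for the chain to reach $j'$ from $j$.

**Theorem 3:** A node is forward if $\min\{\Gamma(j,j'),H(j,j')\}\le\delta(j)$ for all $j,j'$. A table is forward under every chain on its states if and only if
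$$d_k(j)\le d_l(j)+d_k(j')\qquad\text{for all links }k,l\text{ and states }j,j'.\tag{10}$$

**Proof:** Given $y$, let $j'$ minimize $g_y$. Then $P^rU_y\ge g_y(j')$ for every $r$. Leaving at once shows, by (9), that $U_y(j)\le\Gamma(j,j')+g_y(j')$. Waiting for $j'$ shows that $U_y(j)\le H(j,j')+g_y(j')$. This proves the first claim.

Condition (10) says that $\Gamma(j,j')\le\delta(j)$ for all $j,j'$, so it is sufficient. Conversely, let $\Gamma(j,j')>\delta(j)$. Freeze the chain, so that $U_y=g_y$, and take $y_k=-d_k(j)$. At $(y,j,\infty)$, the left side of (3) minus the right side equals
$$\sum_{j''}\pi(j'')\Gamma(j,j'')-\delta(j).$$
This is positive when $\pi(j')$ is close enough to $1$. □

Nodal delays with nonnegative components satisfy (10). So does every table with entries in an interval $[D,2D]$. Since (10) is preserved under addition, Theorem 1 covers all delays of the form
$$d_k(j)=d(j)+c_k+e_k(j),\qquad d(j),c_k\ge0,\quad D\le e_k(j)\le2D,$$
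under arbitrary chains. The value of $D$ may differ from node to node. Also, any node becomes forward once a long enough propagation delay is added to all its links.

When the chain is known, more tables qualify. A *refresh node* with *refresh time* $\tau\in[1,\infty]$ redraws its state from $\pi$ with probability $1/\tau$ in each slot, and otherwise keeps it. This includes i.i.d. nodes, frozen nodes, and all two-state chains with $p_{12}+p_{21}\le1$.

**Theorem 4:** A refresh node is forward if and only if
$$\sum_{j'}\pi(j')\min\{\delta(j)-\Gamma(j,j'),\;\tau\}\ge0\qquad\text{for every }j\text{ with }\delta(j)<\tau.\tag{11}$$
If (11) fails at $j$, the prices $y_k=-d_k(j)$ give a violation $(y,j,\infty)$.

**Proof:** Fix $y$ and put $w=\pi U_y$. Each $(P^rU_y)(j)$ is a convex combination of $U_y(j)$ and $w$. So it suffices to check (3) at $r=\infty$.

For finite $\tau$ we have $U_y-1-PU_y=(U_y-\tau-w)/\tau$. Hence (1) becomes
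$$U_y=\min\{g_y,\;\tau+w\},\tag{12}$$
which also holds for $\tau=\infty$. Thus $w$ is a zero of
$$\psi(x)=\sum_{j'}\pi(j')\min\{g_y(j')-x,\;\tau\}.$$
This function is nonincreasing, and it decreases strictly wherever it is below $\tau$. So $\psi(x)\ge0$ exactly when $x\le w$.

If $\delta(j)\ge\tau$, then (12) gives $U_y(j)\le\delta(j)+w$. If $\delta(j)<\tau$, that inequality is equivalent to $g_y(j)-\delta(j)\le w$, and hence to $\psi(g_y(j)-\delta(j))\ge0$. By (9), the minimum of this last quantity over $y$ is the left side of (11). It is attained at $y_k=-d_k(j)$. □

For example, let one link have constant delay $a$. Let a second link have delay $b$ in a good state of probability $p$, and $b+e$ in the bad state. The node is forward exactly when $a\ge\min\{\tau,pe\}$.

## V. INTRACTABILITY BEYOND FORWARD NODES

One might hope that a single exceptional node could be handled by enumeration. It cannot, unless P = PSPACE. Such a node sometimes sends the traveler through a part of the network for a second time. The first passage must then be planned so as to gather information for the second.

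Call a sequence of nodes $T_1,T_2,\dots$ a *violating family* if the following hold.

- In time polynomial in $N$, one can compute $T_N$ and a violation $(y,j,r)$ of it, with integer $y$ and size at least $N$.
- The delays of $T_N$, the numbers $|y_k|$ and $1/\pi(j)$, and $r$ when it is finite, are polynomially bounded in $N$.

By *estimating $D^*$* we mean computing it within an additive error $\varepsilon$, where the delays and $1/\varepsilon$ are written in unary.

**Theorem 5:** For every violating family, estimating $D^*$ is PSPACE-hard on networks in which one node belongs to the family and all others are forward. The other nodes can be taken frozen or i.i.d. If the family is frozen, they can all be taken frozen with tables satisfying (10).

**Proof:** See the Appendix. □

The *$K$-fold refinement* of a node describes it in slots that are $K$ times shorter. Its states are the pairs $(j,a)$ with $0\le a<K$, each of stationary probability $\pi(j)/K$, and its delays are $Kd_k(j)$. The phase $a$ advances cyclically. The component $j$ makes a $P$-transition whenever $a$ returns to $0$.

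**Corollary:** Estimating $D^*$ is PSPACE-hard in each of the following classes.

(a) Fix any table violating (10). One node has an integer multiple of this table, all other tables satisfy (10), and all chains are frozen.

(b) Fix any refresh node violating (11). One node is obtained from it by multiplying its delays and $\tau$ by an integer. All others are refresh nodes satisfying (11).

(c) Fix any node that is not forward. One node is a refinement of it, and all others are forward.

**Proof:** In (b), by (12), multiplying the delays, the prices and $\tau$ by $K$ multiplies $U_y$ by $K$. The violation in Theorem 4 therefore grows linearly in $K$, and we obtain a violating family. Case (a) follows in the same way, using the frozen chain from the proof of Theorem 3.

In (c), take a violation $(y,j,r)$ with rational $y$, and take $K$ such that $Ky$ is integer. Substitution in (1) shows that the refined node, with prices $Ky$, has value
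$$U'(j,a)=\min\{Kg_y(j),\;K-a+K(PU_y)(j)\}.$$
So $U'(j,a)\le U'(j,0)=KU_y(j)$. Hence $(Ky,(j,0),Kr)$ is a violation of at least $K$ times the original size. □

The scalings in (a) and (b) preserve (10) and (11). In these two settings, then, the same inequality separates a polynomial problem from a PSPACE-hard one. Refinement need not preserve forwardness, so (c) is a statement in one direction only.

If many nodes may violate (10), an excess of one slot already gives hardness.

**Theorem 6:** Fix an integer $D\ge1$. Problem DM is solvable in polynomial time when all link delays lie in $[D,2D]$. Computing $D^*$ exactly is NP-hard when they lie in $\{D,2D+1\}$, even for frozen two-state chains.

**Proof:** The first claim follows from Theorems 1 and 3. For the second, see the Appendix. □

## VI. CONCLUSION

Nodal delays are one instance of the local condition (3). For irreducible chains, this condition describes exactly the nodes that can be combined with i.i.d. nodes without ever making a return profitable. It gives an exact polynomial algorithm in every topology, while one node from a violating family gives PSPACE-hardness.

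Two questions remain. We have exact tests for tables and for refresh nodes, but we do not know the complexity of testing (3) for an arbitrary given chain. We also have not classified the networks whose violations are positive but bounded. Theorem 6 shows that they include NP-hard cases.

## APPENDIX

### Proof of Theorem 5

**The source problem.** A *stochastic formula* has variables $x_1,\dots,x_n$ and $M$ nonempty clauses. Each variable is either existential or random, and the variables are set in order. A player chooses each existential variable, knowing the earlier values. Each random variable is a fair bit. The *value* is the largest probability with which the player can satisfy all the clauses.

It is PSPACE-hard to distinguish value $1$ from value at most $1/2$. This is Shamir's theorem [12], in its public-coin form with perfect completeness, with the verifier's final test encoded by the Cook–Levin theorem. See also [13].

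Given such a formula, put $L=2n+1$ and $N=L+4$. Let $v=T_N$, with violation $(y,j,r)$. Write $U=U_y$ and $\gamma=\pi(j)$, and let $k$ be a fastest link of $v$ in state $j$.

**The core network.** Put $Y_l=C+y_l$. Choose the integer $C$, of polynomial size, so that every $Y_l\ge3$. When $r$ is finite, require also that
$$r\,|y_k-(P^rU)(j)|\le Y_k-1.\tag{13}$$
Put $A^-=1+C+\pi U$. The core has source $s$ and the following links.

- Node $s$ has one state. It has a link to $v$ of delay $1$, and a link to $v_d$ of delay $\lceil A^-\rceil$.
- Link $k$ of $v$ leads to a node $c$. Every other link $l$ of $v$ leads to its own gate of height $Y_l$.
- Node $c$ has one state. It has a link of delay $1$ to a gate $z$ of height $Y_k-1$.
- Gate $z$ has a *return link* to $s$ of delay $L$.

Without the return link the core is acyclic, and its optimal delay is $A^-$. Let $A$ be its optimal delay with the return link.

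**Lemma 2:** $A\le A^--\gamma$.

**Proof:** Follow the optimal acyclic policy through $v$, except when $v$ is first seen in state $j$. In that case the acyclic policy has remaining delay
$$C+U(j)\ge C+\delta(j)+(P^rU)(j)+L+4.$$
It suffices to save one slot on this.

If $r=\infty$, travel through $c,z,s$ to $v_d$. The delay is
$$\delta(j)+1+L+\lceil A^-\rceil\le C+\delta(j)+\pi U+L+3.$$

If $r$ is finite, (2) gives $r\ge\delta(j)+N$, so $h=r-\delta(j)-L-1$ is positive. Go to $z$ and observe it up to $h$ times, leaving for $v_d$ if it opens. Otherwise return through $s$, reaching $v$ exactly $r$ slots after leaving it, and resume the acyclic policy. By (8), the expected delay is
$$\delta(j)+1+(1-q)(Y_k-1)+q\bigl(L+C+(P^rU)(j)\bigr).$$
This equals
$$C+\delta(j)+(P^rU)(j)+q(L+1)+(1-q)\bigl(y_k-(P^rU)(j)\bigr).$$
Since $1-q\le r/(Y_k-1)$, the last term is at most $1$ by (13). So at least two slots are saved. □

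From each core node, fix a path to $v_d$ that avoids the return link. We call following this path *escaping*. Let $W\ge1$ be a polynomially bounded integer that bounds the delay of every escape in every realization. Put $p=1/(Y_k-1)$.

**Lemma 3:** Let $\Delta>W$ be an integer. Every deterministic core policy $\sigma$ satisfies

(a) $D(\sigma)\ge A+\gamma-W\Pr\{\sigma\text{ uses the return link}\}$,

(b) $D(\sigma)\ge A+p\Pr\{\sigma\text{ ever parks at }c\}$,

(c) $D(\sigma)\ge A+(\Delta-W)\Pr\{\sigma\text{ ever parks for }\Delta\text{ consecutive slots at }s\}$.

**Proof:** For (a), replace the first use of the return link by an escape. This adds at most $W$ whenever it happens. The new policy has delay at least $A^-\ge A+\gamma$.

Nodes $s$ and $c$ reveal nothing, so the length of a stay at either is known on arrival. For (c), escape at the start of the first stay of at least $\Delta$ slots at $s$. This saves at least $\Delta-W$.

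For (b), consider the start of the first stay at $c$ that involves parking. From there $\sigma$ needs at least three more slots. Go to $z$ at once instead. With probability $p$ it is open, and the journey ends in two slots. Otherwise park at $z$ until $\sigma$ would arrive, discard the extra observations, and resume $\sigma$ at no loss. □

**The full network.** Let
$$\lambda=\frac{p\gamma}{4W},\qquad \Delta=\left\lceil\frac{8M(n+1)(2n+W)}{\lambda}\right\rceil .$$
Both $1/\lambda$ and $\Delta$ are polynomially bounded.

We add to the core a *ladder* with selectors $a_1,\dots,a_n$ and literal nodes $x_i^0,x_i^1$. The source is now $a_1$, and we write $a_{n+1}=s$.

- Selector $a_i$ has links to $x_i^0$ and $x_i^1$. If $x_i$ is existential, both have delay $1$. If $x_i$ is random, $a_i$ holds a frozen fair bit $\beta_i$. The link to $x_i^{\beta_i}$ then has delay $1$, and the other has delay $2$.
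- Literal node $x_i^b$ is frozen and has a single link, to $a_{i+1}$. With probability $1/\Delta$ the node is *slow*, and this link has delay $1+\Delta$. Otherwise the delay is $1$.
- Gate $z$ is replaced by independent gates $z_1,\dots,z_M$ of the same height. They have no return link. Instead, $z_t$ has a link of delay $2i$ to $x_i^b$ whenever clause $t$ contains the literal "$x_i=b$".
- Node $c$ now holds a frozen uniform index $\alpha\in\{1,\dots,M\}$. Its link to $z_\alpha$ has delay $1$, and its links to the other $z_t$ have delay $2$.

The gates are i.i.d. Every other node except $v$ is frozen and satisfies (10). So all nodes except $v$ are forward.

The first passage through the ladder takes at least $2n$ slots. It visits one literal node per variable, and so defines a truth assignment. A later passage, from some $z_t$ to $s$, takes at least $2i+1+2(n-i)=L$ slots.

**Formulas of value 1.** On the first passage, follow a winning strategy and obey the random bits. The expected duration is $3n$. If a slow node was met, which has probability at most $n/\Delta$, escape from $s$.

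Otherwise imitate a core policy of delay arbitrarily close to $A$, using $z_\alpha$ for $z$. The assignment satisfies clause $\alpha$. So the return link can be imitated in exactly $L$ slots, by entering the ladder at a true literal and retracing the first passage. Thus
$$D^*\le3n+A+\frac{nW}{\Delta}\le3n+A+\frac{\lambda}{8M}.\tag{14}$$

**Formulas of value at most 1/2.** It suffices to bound deterministic policies of finite expected delay. Fix one. Condition on $\omega=(\beta,\alpha,F)$, where $F$ is the set of slow nodes. The duration $T(\omega)$ of the first passage is then determined.

The rest of the journey defines a deterministic core policy $\sigma_\omega$ with the same expected duration, as follows. All the gates $z_t$ are represented by $z$. This is valid because they are i.i.d. and only one is observed at a time. A link of delay $2$ from $c$ becomes one slot of parking followed by the link to $z$. A later passage becomes the return link, followed by parking at $s$ for the time in excess of $L$.

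The conditional expected delay is therefore $2n+A+R(\omega)$, where
$$R(\omega)=[T(\omega)-2n]+[D(\sigma_\omega)-A].$$
Both brackets are nonnegative.

Let $\nu_x(\beta,\alpha)$ be the probability of ever visiting literal node $x$ when $F=\emptyset$. Put $\nu=\sum_x\nu_x$, so that $\nu\ge n$. The probability of visiting $x$ is the same when $F=\{x\}$, because the two journeys agree until $x$ is reached.

Suppose that $F=\{x\}$. A visit to $x$ on the first passage gives $T\ge2n+\Delta$. A later visit makes $\sigma_\omega$ park for $\Delta$ consecutive slots at $s$. With Lemma 3(c), both cases give
$$R(\beta,\alpha,\{x\})\ge(\Delta-W)\,\nu_x(\beta,\alpha).$$
The empty set has probability at least $1-2n/\Delta$, and each singleton has probability at least $(1-2n/\Delta)/\Delta$. Discarding the larger sets, we obtain
$$ER\;\ge\;\Bigl(1-\frac{2n+W}{\Delta}\Bigr)\,E\bigl[R(\beta,\alpha,\emptyset)+\nu(\beta,\alpha)\bigr].\tag{15}$$

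Now let $F=\emptyset$. The first passage does not depend on $\alpha$. Call $\beta$ *bad* if this passage disobeys a random bit or yields an assignment that falsifies a clause. The traveler's existential choices depend only on earlier bits. They thus form a strategy for the formula, and this strategy wins whenever $\beta$ is not bad. Hence $\beta$ is bad with probability at least $1/2$.

We claim that for every bad $\beta$ there is an $\alpha$ with
$$R(\beta,\alpha,\emptyset)+\nu(\beta,\alpha)\ge n+\lambda.\tag{16}$$
If a bit was disobeyed, then $R\ge1$ and we are done. Otherwise let $\alpha$ be a falsified clause. Let $\rho_1$ be the probability that $\sigma_\omega$ uses the return link, and $\rho_2$ the probability that it ever parks at $c$. There are three cases.

- If $\rho_1\le\gamma/(2W)$, Lemma 3(a) gives $R\ge\gamma/2\ge\lambda$.
- If $\rho_2\ge\gamma/(4W)$, Lemma 3(b) gives $R\ge\lambda$.
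- Otherwise, with probability at least $\rho_1-\rho_2>\gamma/(4W)\ge\lambda$, the traveler re-enters the ladder from $z_\alpha$. It then reaches a literal of clause $\alpha$, which the first passage did not visit. So $\nu\ge n+\lambda$.

This proves (16). The expectation on the right of (15) is therefore at least $n+\lambda/(2M)$, and
$$D^*\ge3n+A+\frac{\lambda}{2M}-\frac{(n+1)(2n+W)}{\Delta}\ge3n+A+\frac{3\lambda}{8M}.\tag{17}$$

**Computing the threshold.** Put $\varepsilon=1/\lceil32M/\lambda\rceil$. In the core, force an escape at the first decision after time $W^2/\varepsilon$. Since $A\le W$, Markov's inequality shows that this raises the optimum by at most $\varepsilon$.

In the core, the only useful part of the past is the last state seen at $v$ and the time of that observation. So backward induction solves the truncated problem in polynomial time, giving $A$ within $\varepsilon$. By (14) and (17), an estimate of $D^*$ within $\varepsilon$ now distinguishes the two kinds of formula.

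**Frozen families.** If $v$ is frozen, then necessarily $r=\infty$. Replace the link from each gate to $v_d$ by a link of constant delay equal to the gate's height, which is an integer. All nodes are now frozen, and all except $v$ satisfy (10). Lemma 3(b) holds with $p=1$, because a stay at $c$ can simply be deleted. The rest of the proof is unchanged. □

### Proof of Theorem 6

We adapt the Hamiltonian path reduction of [1]. Take a directed graph with $n$ nodes and a specified source, and give each of its links delay $D$. Join every node to a new destination by a frozen link. This link is slow, with delay $2D+1$, with probability $\theta=1/(D+2)$. Otherwise its delay is $D$.

Define $f_0=D+1$ and $f_i=D+\theta f_{i-1}$. Since $f_1<f_0$, this sequence decreases strictly.

Suppose that the traveler arrives at a new node, that all nodes seen earlier were slow, and that $i$ nodes, the present one included, are unobserved. We claim that the optimal remaining expected delay is at least $f_i$. We claim also that equality holds exactly when these $i$ nodes can be traversed by a simple path that starts at the present node and uses no other nodes.

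If the present link to the destination is fast, the optimal delay is $D$. If it is slow, the traveler has two options. It can finish on a slow link, at cost at least $D+f_0$. Or it can spend at least $D$ slots reaching a new node, at total cost at least $D+f_{i-1}$ by induction.

For $i=1$, the optimum in the slow case is therefore $D+f_0$. For $i>1$ it is at least $D+f_{i-1}$. Equality then holds exactly when there is a direct link to a new node at which equality holds again. Averaging the fast and slow cases proves the claim.

Hence $D^*=f_n$ if and only if the graph has a Hamiltonian path from the source. The number $f_n$ has polynomial length, so computing $D^*$ is NP-hard. □
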